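# Voltage Collapse Stabilization Without Cooperation in DC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltage collapse has been interpreted as a tragedy of the commons, and the controllers proposed to stabilize it rely on cooperative loads in a star network. We show that selfish loads can stabilize it in any quasi-static resistive DC network, provided that the inflexible demand alone is strictly within capacity. Each flexible load consumes $x_iv_i^{\alpha_i}$ at voltage $v_i$, with a fixed exponent $0<\alpha_i<1$, and chooses $x_i$ to approach its own demand.

This game has a Nash equilibrium with a stable operating point. At every such equilibrium, either all demands are met or the flexible consumption is within a factor $4(1-\beta)/(2-\beta)^2$ of its loadability limit, where $\beta=(1-1/n)\max_i\alpha_i$ for $n$ flexible loads. The factor is sharp and does not depend on the network. The equilibrium also maximizes $\sum_i\sqrt{P_i/\alpha_i}$, over feasible powers $P_i$ not exceeding demand, up to a relative loss $O((n\max_i\alpha_i)^2)$.

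Finally, we give a selfish control law that uses only a load's own power and own voltage sensitivity. Started from any stable operating point, it never causes collapse. For small exponents it approaches a small neighborhood of the optimal allocation, and it serves strictly feasible demand exactly.

## I. Introduction

A power network undergoes voltage collapse when its loads keep trying to draw more than it can deliver [1]. Avraam, Rines, Sarker, Paganini and Mallada [2] proposed using flexible loads to stabilize the point of maximum transfer. They modeled the loads of a star DC network as players who choose conductances, found collapse to be the only Nash equilibrium, and attributed it to a lack of cooperation. Their controller requires the line capacity and the total demand. Its successor [3] uses a state shared by all flexible loads. Both are proved locally stable on the star, and [2] leaves general networks open.

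That interpretation raises three questions:

- Is cooperation necessary to prevent collapse?
- How much capacity do selfish loads waste, and does this depend on the network?
- How does competition divide the available power?

We show that the answers depend on the variable with which loads compete. A load that chooses a conductance consumes $xv^2$. We let it choose the coefficient of the exponential load model $xv^\alpha$ [1], with $0<\alpha<1$. Constant power behavior is usually blamed for collapse, yet competition becomes efficient as loads approach it. With $\alpha=0.1$, every stable equilibrium that curtails a load reaches more than 99.7% of the loadability limit. This holds for every resistive network and any number of loads. The only condition on demand is that its inflexible part be strictly feasible by itself.

Feasibility and high-voltage solutions of DC networks are characterized in [4]–[6], and we use their convexity and monotonicity methods. Games in which loads choose resistances appear in [7], [8]. Two economic ideas are close to ours. Nash [9] selected an efficient outcome by slightly smoothing a demand game, and the exponent acts here as a physical smoothing. In supply function competition [10], restricting the shape of bids limits the efficiency loss [11], also in electricity markets with network constraints [12], [13]. Those results need a price and an operator who clears the market. Our game has neither. To our knowledge, the efficiency bounds below are the first for a load game at the collapse limit of a general DC network.

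Section II presents the model. Section III proves that equilibria exist and bounds their inefficiency. Section IV introduces the controller and studies its global behavior. Section V gives closed-form examples, and Section VI concludes.

## II. Preliminaries

Vector inequalities, maxima and minima are entrywise. We write $\succ$ and $\succeq$ for the matrix order and $\mathbb I$ for the identity. The letters $c,C$ denote positive constants that may change between lines.

### A. DC Power Network Model

A resistive network connects constant voltage sources to $m$ buses with voltages $v\in\mathbb R^m_{>0}$. It delivers the currents $b-Yv$, where $b\ge0$ and $b\neq0$. The matrix $Y$ is symmetric, positive definite and irreducible, with nonpositive off-diagonal entries. Conversely, any such pair $(Y,b)$ describes a resistive network once each voltage is divided by its open-circuit value, which leaves all powers unchanged.

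We use standard Perron–Frobenius facts about matrices of this type [14]. The inverse is entrywise positive. Its entries do not decrease when the diagonal is lowered while preserving definiteness. The smallest eigenvalue is simple and has a positive eigenvector.

The set $N$ of loads consists of flexible loads $F=\{1,\dots,n\}$ and inflexible loads $I$. A bus may host any number of them. Let $e_i\in\mathbb R^m$ be the unit vector of the bus of load $i$. For a vector indexed by buses, such as $v$, we write $v_i=e_i^Tv$.

**Load Model:** Load $i$ has demand $P_{0,i}>0$. Its consumption and effective conductance are
$$P_i=x_iv_i^{\alpha_i},\qquad g_i=P_i/v_i^2 .$$
For $i\in I$ we set $\alpha_i=0$ and $x_i=P_{0,i}$, which is the steady state of the inflexible loads in [2]. For $i\in F$ the exponent $\alpha_i\in(0,1)$ is fixed and the load chooses $x_i\geq0$. The vectors $x$, $P$ and $P_0$ collect the flexible entries. We abbreviate $q_i=\sqrt{P_i}$, and likewise $q_{0,i}$, $q_i'$ and $q_i^*$.

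**Power Flow Solutions:** Kirchhoff's laws give
$$b-Yv=\sum_{i\in N}x_iv_i^{\alpha_i-1}e_i. \tag{1}$$
A positive solution is *stable* if
$$M:=Y-\sum_{i\in N}(1-\alpha_i)g_ie_ie_i^T\succ0 .$$
This is the condition for local exponential stability when a capacitor is attached to each bus. We treat these electrical transients as instantaneous.

**Definition 1 (Voltage Collapse).** Let $\Omega$ be the set of $x\in\mathbb R^n_{\ge0}$ for which (1) has a stable solution. The network is *collapsed* at $x$ if $x\notin\Omega$.

**Assumption 1.** The inflexible loads alone do not collapse the network, that is, $0\in\Omega$.

This assumption is in force throughout. The flexible demands are arbitrary.

**Network Capacity:** Let $\mathcal F$ be the set of $P'\in\mathbb R^n_{\ge0}$ for which
$$b-Yv'=\sum_{i\in N}(P_i'/v_i')\,e_i \tag{2}$$
has a positive solution, with $P'_i=P_{0,i}$ on $I$. This set is compact and convex [4, Theorem 3.18], [5, Lemma 3.3]. It contains every nonnegative vector lying below one of its points [5, Lemma 4.1]. By Assumption 1 and the implicit function theorem, it contains a positive vector. We put $\mathcal F_0=\{P'\in\mathcal F:P'\le P_0\}$.

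**Lemma 1 (The Stable Region).**

(a) The set $\Omega$ is open in $\mathbb R^n_{\geq 0}$, and on it the stable solution $v(x)$ is unique and smooth. If $x\in\Omega$ and $0\le x'\le x$, then $x'\in\Omega$ and $v(x')\ge v(x)$.

(b) Let $\mu$ be the smallest eigenvalue of $M$, with unit eigenvector $w>0$. On $\Omega$ we have $c\le v_i\le C$, $\;x_i,g_i\le C$, $\;w\ge c\mathbf 1$, and
$$M^{-1}=ww^T/\mu+R,\qquad 0\preceq R\preceq C\,\mathbb I. \tag{3}$$
The constants depend only on $(Y,b)$ and on an upper bound $\bar\alpha<1$ for the exponents.

(c) If points of $\Omega$ converge to a point outside $\Omega$, then $\mu\to0$ along them.

*Proof.* (a) Each load current is convex in its voltage. If $v$ is stable and $v'$ is another positive solution, bounding the currents by their tangents at $v$ gives $M(v'-v)\le0$. Hence $v'\le v$, which implies uniqueness. Openness and smoothness follow from the implicit function theorem.

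For $x'\le x$, consider the map $y\mapsto Y^{-1}(b-\sum_{i\in N} x_i'y_i^{\alpha_i-1}e_i)$. It is monotone, is bounded above by $Y^{-1}b$, and sends $v(x)$ to a vector at least as large. Its iterates from $v(x)$ therefore increase to a solution for $x'$. No $g_i$ is larger there than at $x$, so this solution is stable.

(b) Since $M_{kk}>0$, the conductances at bus $k$ sum to at most $Y_{kk}/(1-\bar\alpha)$. As $v=(Y+\sum_i g_ie_ie_i^T)^{-1}b$, we get
$$0<\big(Y+\operatorname{diag}(Y_{kk})/(1-\bar\alpha)\big)^{-1}b\le v\le Y^{-1}b .$$
The matrices $M$ lie in a compact set of matrices with the same off-diagonal entries as $Y$. On that set, the entries of $w$ and the gap above the smallest eigenvalue are bounded away from zero. This gives (3).

(c) Otherwise, by (b), a subsequence of the voltages would converge to a stable solution at the limit point. ∎

### B. The Load Game

The players are the flexible loads. Player $i$ chooses $x_i\ge0$ to minimize $|P_i-P_{0,i}|$. It breaks ties in favor of the smaller $x_i$ and ranks collapse last.

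**Definition 2 (Operating Nash Equilibrium).** An *operating Nash equilibrium* (NE) is a point $x\in\Omega$ at which every $x_i$ is a best response to $x_{-i}$. Load $i$ is *curtailed* if $P_i<P_{0,i}$.

The requirement $x\in\Omega$ discards profiles that are already collapsed and that no single player can repair.

Differentiating (1) gives $\partial v/\partial x_i=-v_i^{\alpha_i-1}M^{-1}e_i$. Hence
$$\frac{\partial P_i}{\partial x_i}=v_i^{\alpha_i}(1-\ell_i),\qquad 
\ell_i:=-\frac{\alpha_ix_i}{v_i}\frac{\partial v_i}{\partial x_i}=\alpha_ig_i\,e_i^TM^{-1}e_i. \tag{4}$$
The number $\ell_i$ measures how the load's own voltage responds to its own action.

## III. Efficiency of Selfish Loads

### A. Existence of Equilibria

**Lemma 2 (Characterization of Equilibria).** Let $h_i=\max\{P_i/P_{0,i},\ell_i\}$. At $x\in\Omega$, the action $x_i$ is below, equal to, or above the best response according as $h_i<1$, $h_i=1$, or $h_i>1$.

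*Proof.* Fix $x_{-i}$. By Lemma 1, the actions that avoid collapse form a bounded interval $[0,\bar x)$. Along it, $g_i$ strictly increases and no $g_j$ decreases. Thus $\ell_i$ strictly increases from $0$, and it tends to infinity by Lemma 1(b),(c). By (4), $P_i$ rises from $0$ until $\ell_i=1$ and falls afterwards. The best response is therefore the first point where $P_i=P_{0,i}$ or $\ell_i=1$. We have $h_i<1$ before this point and $h_i>1$ after it. ∎

At a NE we thus have $x>0$, $P\in\mathcal F_0$ and $\ell_i\le1$, with $\ell_i=1$ for every curtailed load.

**Theorem 1 (Existence).** The game has an operating Nash equilibrium. At any NE, a curtailed load cannot obtain more power by replacing its exponential characteristic with any other device, as long as the other actions stay fixed.

*Proof.* Choose $X$ with $\Omega\subset[0,X)^n$, and $\delta>0$ with $\delta\mathbf 1\in\Omega$. Set $\phi_i=1-\min\{h_i,2\}$ on $\Omega$ and $\phi_i=-1$ elsewhere. On $\Omega\cap[\delta,X]^n$ we have $\ell_i\ge c\delta/\mu$, so $\phi$ is continuous on $[\delta,X]^n$ by Lemma 1(c).

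By Brouwer's theorem, the projection of $x+\phi(x)$ onto this box has a fixed point $x^\delta$. A fixed point outside $\Omega$ would equal $\delta\mathbf 1$, which is impossible. So $x^\delta\in\Omega$ and $h_i(x^\delta)\ge1$, with equality if $x_i^\delta>\delta$.

Let $x^\delta\to x$ along a sequence $\delta\to0$. If $x\notin\Omega$, then some $x_j>0$, and $\ell_j(x^\delta)\to\infty$ contradicts $h_j(x^\delta)=1$. Thus $x\in\Omega$ and $h_i(x)\ge1$ for all $i$. This forces $x_i>0$, and hence $h_i(x)=1$.

Now let a curtailed load $i$ draw an arbitrary current $J$, and let $v'>0$ be any resulting solution. Put $M_i=M+(1-\alpha_i)g_ie_ie_i^T$. The tangent bounds for the other loads give
$$M_i(v'-v)\le-(J-g_iv_i)e_i .$$
Since $\ell_i=1$, the Sherman–Morrison formula gives $e_i^TM_i^{-1}e_i=1/g_i$. Multiplying by $e_i^TM_i^{-1}\geq0$ yields $J\le g_i(2v_i-v_i')$. Therefore $v_i'J\le g_iv_i^2=P_i$. ∎

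### B. A Sharp Bound on Unused Capacity

Fix a NE, and define
$$\bar\alpha=\max_i\alpha_i,\qquad \beta_i=\Big(1-\frac1n\Big)\alpha_i,\qquad \beta=\max_i\beta_i,\qquad \omega_i=\alpha_i^{-1/2}\qquad(i\in F).$$
Let $K$ be the $m\times n$ matrix with columns $\sqrt{g_i}\,e_i$, $i\in F$, and let $D=\operatorname{diag}(\alpha_i)_{i\in F}$. Set
$$H=Y-\sum_{i\in I}g_ie_ie_i^T=M+K(\mathbb I-D)K^T,\qquad A=K^TH^{-1}K .$$
The matrix $A$ is symmetric, positive semidefinite and entrywise positive. We first show that $A$ constrains every feasible allocation, and then that selfishness constrains $A$.

**Lemma 3 (Capacity Certificate).** For all $P'\in\mathcal F$ and $z\in\mathbb R^n_{\ge0}$,
$$2\sum_{i\in F}\sqrt{z_i(Az)_i}\;q_i'\le(z+Az)^Tq. \tag{5}$$

*Proof.* Let $v'$ solve (2). Put $s=K^Tv'$ and $r_i=P_i'/s_i$, and note that $q=K^Tv$. The flexible loads draw the currents $Kr$ at $v'$ and $Kq$ at $v$. The tangent bounds for the inflexible loads give $H(v'-v)\le-K(r-q)$. Multiplying by the nonnegative matrix $K^TH^{-1}$ gives
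$$s+Ar\le q+Aq .$$
Take the inner product with $z$. Since $s_ir_i=P_i'$, we have $z_is_i+(Az)_ir_i\ge2\sqrt{z_i(Az)_i}\,q_i'$, and (5) follows. ∎

**Lemma 4 (Structure of Equilibria).**

(a) For every $z\in\mathbb R^n$, $\;z^TAz\le\sum_i z_i^2/(1-\beta_i)$.

(b) For each curtailed load $j$ there is a vector $z^j$ with $0<z^j\le\omega$, $\;z^j_j=\omega_j$ and $Az^j\ge z^j$.

*Proof.* The matrix $B=K^TM^{-1}K$ is positive semidefinite and entrywise positive, and $B_{ii}=\ell_i/\alpha_i\le\omega_i^2$.

(a) The positive semidefinite matrix $M^{-1/2}KDK^TM^{-1/2}$ has trace $\sum_i\ell_i\le n$. Hence $M\succeq KDK^T/n$, and so $H\succeq K\Lambda K^T$ with $\Lambda=\operatorname{diag}(1-\beta_i)$. This says $\|H^{-1/2}K\Lambda^{1/2}\|_2\le1$, or equivalently $A\preceq\Lambda^{-1}$.

(b) The identity $M^{-1}=H^{-1}+H^{-1}K(\mathbb I-D)K^TM^{-1}$ gives $B=A+A(\mathbb I-D)B$. Let $y$ be column $j$ of $B$, and let $\mathbf 1_j$ be the $j$th unit vector of $\mathbb R^n$. Then
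$$y=Ay+A(\mathbf 1_j-Dy).$$
We have $Dy\ge0$ and $(Dy)_j=\ell_j=1$, so $y\le Ay$. Also $y_i\le\omega_i\omega_j$ by Cauchy–Schwarz, with equality at $i=j$. Take $z^j=y/\omega_j$. ∎

**Theorem 2 (Sharp Efficiency Bound).** Let
$$\eta=\frac{4(1-\beta)}{(2-\beta)^2}=1-\Big(\frac{\beta}{2-\beta}\Big)^2 .$$
At every NE, either $P=P_0$, or $\lambda P\notin\mathcal F$ for all $\lambda>1/\eta$. For every $n$ and every common exponent $\alpha\in(0,1)$, the constant $\eta$ is attained on a star network.

*Proof.* Suppose some load is curtailed. Let $\rho$ be the Perron root of $A$, with eigenvector $z>0$. Lemma 4(a) gives $\rho\le1/(1-\beta)$. Lemma 4(b) gives $\rho\, z^Tz^j=z^TAz^j\ge z^Tz^j$, so $\rho\ge1$. If $\lambda P\in\mathcal F$, then (5) gives $2\sqrt{\rho\lambda}\le1+\rho$. Since $(1+\rho)^2/(4\rho)$ increases for $\rho\ge1$,
$$\lambda\le\frac{(1+\rho)^2}{4\rho}\le\frac1\eta .$$

For sharpness, take the star of [2], with $m=1$, $Y=g_l$, $b=g_lE$ and $I=\emptyset$. Let each demand exceed the capacity $P_{\max}=E^2g_l/4$. All loads are then curtailed, so $\alpha g_i=M=g_l-(1-\alpha)\sum_jg_j$ for all $i$. Averaging over $i$ gives
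$$(1-\beta)\sum_ig_i=g_l. \tag{6}$$
The total power is therefore $E^2g_l^2\sum_i g_i/(g_l+\sum_ig_i)^2=\eta P_{\max}$. ∎

In particular, if $\lambda P_0\in\mathcal F$ for some $\lambda>1/\eta$, then every NE serves all demands.

**Remark 1.** The range $\alpha<1$ cannot be extended. On the star, (6) is necessary for an equilibrium at any $\alpha>0$. At $\alpha=1$ it gives efficiency $4n/(n+1)^2$, which vanishes as $n$ grows. For $n\ge2$ and $\alpha\ge n/(n-1)$ it has no positive solution. This includes competition in conductances, $\alpha=2$. Our payoff differs from the reverse-engineered utility of [2], but it reproduces their tragedy of the commons. The smaller exponent is what removes it.

### C. The Allocation Selected by Competition

Theorem 2 does not say which loads are served. To describe this, define
$$W(P)=\sum_{i\in F}\sqrt{P_i/\alpha_i}=\omega^Tq ,$$
and let $P^*$ maximize $W$ over $\mathcal F_0$. The maximizer is unique by strict concavity. It is positive because $\mathcal F_0$ contains a positive vector and the square root has infinite slope at zero.

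**Theorem 3 (Selfish Loads Nearly Maximize Welfare).** Let $\varepsilon=(n-1)\bar\alpha/(1-\beta)$. Every NE satisfies
$$W(P)\ge\frac{2}{2+\varepsilon}\,W(P^*).$$
If $\varepsilon<1$, it also satisfies
$$W(P)\ge\sqrt{1-\varepsilon^2}\;W(P^*).$$

*Proof.* If no load is curtailed, then $P=P_0=P^*$. Otherwise, let $\hat z$ be the entrywise maximum of the vectors in Lemma 4(b). Then $\hat z\le\min\{\omega,A\hat z\}$. The iterates of the monotone map $z\mapsto\min\{\omega,Az\}$ from $\hat z$ therefore increase to a fixed point $z>0$.

The set $T=\{i:z_i=\omega_i\}$ contains all curtailed loads. Outside $T$ we have $q_i=q_{0,i}\ge q_i^*$, so
$$(\omega-z)^Tq\ge(\omega-z)^Tq^*\geq 0 .$$
It thus suffices to prove $z^Tq\ge\gamma\, z^Tq^*$ for each of the two claimed factors $\gamma\le1$.

The vector $d=Az-z$ is nonnegative and vanishes outside $T$. By Lemma 4(a),
$$\omega^Td=z^T(A-\mathbb I)z\le\sum_i\frac{\beta_i\omega_i^2}{1-\beta_i}\le\frac{n-1}{1-\beta}.$$
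As $\omega_i\ge\bar\alpha^{-1/2}$, it follows that
$$\|d\|_2\le\|d\|_1\le\varepsilon\bar\alpha^{-1/2}\le\varepsilon z_i\qquad(i\in T). \tag{7}$$
Hence $z\le Az\le(1+\varepsilon)z$, and (5) gives $2z^Tq^*\le(2+\varepsilon)z^Tq$. This is the first bound.

For the second, let $\delta=(\mathbb I+A)^{-1}d$. Since $A\succeq0$, we have $\|\delta\|_2\le\|d\|_2$. By (7), $|\delta_i|\le\varepsilon z_i$ on $T$.

The same bound holds outside $T$. Otherwise $\theta=\max_i|\delta_i|/z_i$ exceeds $\varepsilon$ and is attained at some $i\notin T$. There $\delta_i=-(A\delta)_i$ and $(Az)_i=z_i$. Since $A$ is entrywise positive and $T\neq\emptyset$,
$$\theta z_i=|\delta_i|\le\sum_jA_{ij}|\delta_j|<\theta(Az)_i=\theta z_i,$$
a contradiction.

For $\varepsilon<1$ the vector $z-\delta$ is thus positive, and $A(z-\delta)=z+\delta$. Applying (5) to it gives
$$z^Tq\ge\sum_i\sqrt{z_i^2-\delta_i^2}\;q_i^*\ge\sqrt{1-\varepsilon^2}\;z^Tq^*. \qquad∎$$

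We now scale the exponents together. Let
$$\alpha_i=\alpha/\nu_i^2 \tag{8}$$
with fixed weights $\nu_i>0$. Then $P^*$ maximizes $\sum_i\nu_i\sqrt{P_i}$ over $\mathcal F_0$ and does not depend on $\alpha$.

**Corollary 1 (Limit Allocation).** Fix the network, the demands and the weights in (8). As $\alpha\to0$, every NE satisfies $\|P-P^*\|=O(\alpha)$.

*Proof.* We have the identity
$$q_i-q_i^*=\frac{P_i-P_i^*}{2q_i^*}-\frac{(q_i-q_i^*)^2}{2q_i^*}.$$
Together with first-order optimality of $P^*$ on the convex set $\mathcal F_0$, it gives
$$\nu^T(q^*-q)\ge c\|q-q^*\|^2\qquad\text{for all }P\in\mathcal F_0. \tag{9}$$
At a NE, the left side is $O(\alpha^2)$ by Theorem 3. ∎

**Remark 2.** The exponents act as priorities. Suppose $P^\circ>0$ maximizes $\psi^TP$ over $\mathcal F_0$ for some $\psi>0$. Then $\nu_i=\psi_i\sqrt{P_i^\circ}$ gives $P^*=P^\circ$. This covers the quadratic-cost curtailment of [2] whenever it leaves every load with positive power. Such tuning requires knowledge of the network. Equal exponents require none, and they select the maximizer of $\sum_i\sqrt{P_i}$.

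## IV. Selfish Voltage Collapse Stabilizer

Let $\xi_i=\sqrt{x_i}$. Each flexible load picks any gain $\kappa_i>0$ and runs
$$\dot\xi_i=\kappa_i\min\left\{\frac{1-\sqrt{P_i/P_{0,i}}}{\alpha_i},\;1-\sqrt{\ell_i}\right\}. \tag{10}$$
The right side has the sign of $1-h_i$. By Lemma 2, each load always moves toward its own best response, and the rest points are exactly the NE. We assume that load $i$ knows its sensitivity $\ell_i$. This is a terminal quantity, akin to the Thévenin impedance estimated by local voltage stability monitors [15].

### A. Absence of Collapse

**Theorem 4 (No Collapse).** For all exponents in $(0,1)$, all flexible demands and all $x(0)\in\Omega$, the solution of (10) exists for all $t\ge0$ and stays in a compact subset of $\Omega$.

*Proof.* Both $q_i$ and $\sqrt{\ell_i}$ equal $\xi_i$ times a smooth function, so the vector field is locally Lipschitz. It points inward at $\xi_i=0$. By Lemma 1(b),(c), it suffices to keep $\mu$ away from zero. In this proof, constants may depend on the exponents and gains.

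Since $\mu$ is a simple eigenvalue,
$$-\frac{\partial\mu}{\partial x_i}=(1-\alpha_i)w_i^2v_i^{\alpha_i-2}+v_i^{\alpha_i-1}\sum_{j\in N}(1-\alpha_j)(2-\alpha_j)\frac{w_j^2g_j}{v_j}\,e_j^TM^{-1}e_i .$$
The function $\mu$ is continuous and positive at $x=0$. So whenever $\mu$ is small enough, we have $\|\xi\|\ge c$ and $\sum_jg_j\ge c$. By (3), all entries of $M^{-1}$ then lie in $[c/\mu,C/\mu]$. Consequently,
$$\frac c\mu\le-\frac{\partial\mu}{\partial x_i}\le\frac C\mu,\qquad\sqrt{\ell_i}\ge\frac{c\,\xi_i}{\sqrt\mu}.$$
From (10), $-\dot x_i\ge2\kappa_i\xi_i(\sqrt{\ell_i}-1)$. Hence
$$\dot\mu\ge c\mu^{-3/2}-C\mu^{-1},$$
which is positive when $\mu$ is below some $\mu_0>0$. Therefore $\mu(t)\ge\min\{\mu(0),\mu_0\}$. ∎

### B. Convergence

**Theorem 5 (Efficient Allocation and Load Satisfaction).** Fix the network, the demands, the gains and the weights in (8). There are $\alpha_0,C>0$ such that the following hold for all $\alpha\le\alpha_0$ and every solution of (10) with $x(0)\in\Omega$.

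1. $\limsup_{t\to\infty}\|P(t)-P^*\|\le C\alpha^{1/4}$.
2. If $\lambda P_0\in\mathcal F$ for some $\lambda>1$, then $P(t)\to P_0$ exponentially, and $v(t)$ converges to the high-voltage solution of (2) for $P_0$.

*Proof.* We show that the local quantities $\pi_i=\nu_i\sqrt{\ell_i}$ act as approximate congestion prices, and then use the usual quadratic Lyapunov function of subgradient methods. Throughout, $\alpha$ is small, and constants are independent of $\alpha$ and $x(0)$.

Put $u_i=\sqrt{g_i}\,w_i$ for $i\in F$. By Lemma 1(b) and (4), uniformly on $\Omega$,
$$\pi=\sqrt{\alpha/\mu}\;u+O(\sqrt\alpha),\qquad\xi_i=(1+O(\alpha))\,q_i. \tag{11}$$

*Step 1: A price inequality.* Suppose that $v'>0$, $P'\ge0$ and $\sigma\ge0$ satisfy
$$b-Yv'\ge\sum_{i\in N}(P_i'/v_i')e_i+\sigma\mathbf 1,$$
with $P'_i=P_{0,i}$ on $I$. Then $v'\le Y^{-1}b$. Subtract (1) and multiply by $w^T$. Using $w^T\mathbf 1\ge1$ and $Yw=\mu w+\sum_i(1-\alpha_i)g_iw_ie_i$, we obtain
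$$\sigma+\sum_{i\in N}w_i\big(P_i'/v_i'+g_iv_i'-2g_iv_i\big)\le C(\alpha+\mu).$$
Each bracket is at least $2\sqrt{g_i}\,(q_i'-q_i)$, which vanishes on $I$. Thus
$$\sigma+2u^T(q'-q)\le C(\alpha+\mu). \tag{12}$$

We use (12) twice. First take $P'=P^*$ and $\sigma=0$. Next take $P'=0$ and $v'=v^0-s(M^0)^{-1}\mathbf 1$, where $v^0$ and $M^0$ correspond to $x=0$ and do not depend on $\alpha$. By Taylor's theorem, a small fixed $s>0$ allows $\sigma=s/2$.

Let $q^\dagger=(1-L\alpha)q^*$, where $L$ is a large constant and $L\alpha\le1$. Combine the two inequalities with weights $1-L\alpha$ and $L\alpha$, and use (11). This gives
$$u^T(q^\dagger-\xi)\le C_1(\alpha+\mu)-L\alpha s/4,$$
with $C_1$ independent of $L$. For $L\ge4C_1/s$ the right side is at most $C_1\mu$. Since $\mu$ is bounded, (11) yields
$$\pi^T(q^\dagger-\xi)\le C\sqrt\alpha\qquad\text{on }\Omega. \tag{13}$$

*Step 2: A Lyapunov function.* Write (10) as $\nu_i\dot\xi_i/\kappa_i=\nu_i-\pi_i-\zeta_i$ with $\zeta_i\ge0$. If $\zeta_i>0$, the first entry of the minimum is below $1$, so $q_i>(1-\alpha_i)q_{0,i}$. For $L$ large enough, (11) then gives $\xi_i\ge q_i^\dagger$. Fix such an $L$, so that $\zeta_i(\xi_i-q_i^\dagger)\ge0$ always. By (11) and (13), the function
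$$V=\sum_{i\in F}\frac{\nu_i}{2\kappa_i}(\xi_i-q_i^\dagger)^2$$
satisfies
$$\dot V\le(\nu-\pi)^T(\xi-q^\dagger)\le\nu^T(q-q^*)+C\sqrt\alpha .$$

For a large constant $C_2$, the inequality $\xi_i\ge(1+C_2\alpha)q_{0,i}$ implies $q_i\ge(1+\alpha_i)q_{0,i}$, and hence $\dot\xi_i\le-\kappa_i$. So $q\le(1+C\alpha)q_0$ at all sufficiently late times. At those times $P/(1+C\alpha)^2\in\mathcal F_0$, and (9) gives
$$\nu^T(q-q^*)\le-c\|q-q^*\|^2+C\alpha .$$
Since $\xi-q^\dagger=q-q^*+O(\alpha)$, we conclude that $\dot V\le-cV+C\sqrt\alpha$. Thus $\limsup V\le C\sqrt\alpha$, which proves statement 1.

*Step 3: Strictly feasible demand.* Here $P^*=P_0$. By statement 1, eventually $\sqrt\lambda\,q_0-q\ge c\mathbf 1$ and $\xi\geq c\mathbf 1$. Inequality (12) with $P'=\lambda P_0$ then gives $\|u\|_1\le C(\alpha+\mu)$. Inserting this in (12) with $P'=0$ gives $s/2\le C(\alpha+\mu)$. Hence $\mu\ge c$ eventually. From then on, $M^{-1}$ is bounded and $\ell_i\le C\alpha$.

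Let $y_i=\log(q_i/q_{0,i})$ and $f_i=\dot\xi_i/\xi_i$. Since $1-\sqrt{\ell_i}\ge1/2$ and $y$ is bounded, (10) shows that $f_i$ has the sign of $-y_i$ and that $|f_i|\ge c|y_i|$. From $q_i=\xi_iv_i^{\alpha_i/2}$ and the bound on $M^{-1}$, we have $\|\dot y-f\|_1\le C\alpha\|f\|_1$. Therefore, for almost all late times,
$$\frac{d}{dt}\|y\|_1\le-\frac12\|f\|_1\le-c\|y\|_1 .$$
So $y\to0$ exponentially. Also $f$ is integrable, so $x$ converges. At the limit,
$$Y-\sum_{i\in N}g_ie_ie_i^T\succeq(\mu-C\alpha)\mathbb I\succ0 .$$
The tangent argument of Lemma 1(a), applied to (2), shows that the limiting voltage dominates every other solution for $P_0$. ∎

## V. Illustrations

In both cases there is one flexible load per bus, $I=\emptyset$, and all exponents equal $\alpha$. The demands are too large to be met.

**Case 1 (Two-bus feeder):** A unit source feeds two buses in series through unit conductances. The conditions $\ell_1=\ell_2=1$ give $g=(2s,s)$, where $s\in(0,1)$ solves $(1-s)(1-(1-\alpha)s)=1/2$. The voltages are $(1+s,\,1)/(2(1+s)^2-1)$.

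| $\alpha$ | $P_1$ | $P_2$ | $W(P)/W(P^*)$ |
|---|---|---|---|
| $0.5$ | 0.1835 | 0.0480 | 0.991 |
| $0.1$ | 0.1797 | 0.0525 | 0.9997 |
| $\to0$ | 0.1783 | 0.0533 | 1 |

**Case 2 (A hub with many weak branches):** The bound of Theorem 2 tends to $1$ as $\alpha\to0$ uniformly in $n$. This example shows that no welfare bound can do so.

Let bus 1 be the hub, and put $r=n^{-2/3}$. Let $S$ be symmetric with unit diagonal, $S_{1j}=r$ for $j>1$, and all remaining entries $r^2$. The only nonzero off-diagonal entries of $S^{-1}$ lie in its first row and column, and they equal $-r/(1-r^2)$. Take $Y=(1-\alpha)\mathbb I+\alpha S^{-1}$ and $b=e_1$.

At $g=\mathbf 1$ we have $M=\alpha S^{-1}$, so every $\ell_i=1$ and this point is a NE. As $n\to\infty$, the hub voltage tends to $1/2$ and the other voltages are asymptotic to $\alpha r/4$. Hence $\sum_i\sqrt{P_i}\sim\alpha nr/4$. Disconnecting the hub load asymptotically doubles these voltages and this sum. For each fixed $\alpha$, the welfare ratio is therefore at most $1/2+o(1)$.

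## VI. Conclusions

In a quasi-static resistive DC network whose inflexible demand is strictly feasible, loads with exponents in $(0,1)$ can avoid voltage collapse without cooperating. The star is the worst network for unused capacity. As the exponents decrease in fixed proportions, competition selects the allocation that maximizes a weighted sum of square roots of power.

Several limitations remain. Efficiency costs stability margin: at the star equilibrium, $M=\alpha g_l/(n(1-\beta))$. The effects of delay and of errors in $\ell_i$ therefore need study. Under overload, we prove convergence to a neighborhood of $P^*$, not to a single equilibrium. Our players take the other actions as given, and we do not analyze loads that manipulate the adaptation of their rivals. Operational voltage limits and general AC networks are also outside the present results.
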